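\documentclass[envcountsame,11pt]{llncs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MU}{\textsc{Max-Utility}}
\newcommand{\FI}{\textsc{Fixed Instability}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Popular matchings with bounded instability:\\ a dichotomy for hereditary preference domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A matching is popular if no other matching defeats it in a majority vote of the agents. Schlotter and Cseh studied popular matchings of maximum utility whose blocking edges cost at most~$k$ in total. For bipartite graphs with strict, possibly incomplete lists and positive integer costs, they proved NP-hardness for $k=1$ under single-peaked and single-crossing preferences, and gave an $O(|E|^{k+1})$ algorithm when one side has a master list.

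In the same setting, we classify all pairs of hereditary preference domains, one domain for each side. The problem is polynomial for every fixed~$k$ if, up to a bounded number of exceptional agents, either one side has a master list, or both sides have a master list with ties of size two that agents break individually. For every other pair of domains it is NP-hard, already for $k=1$ and maximum degree three. We also determine which pairs remain hard when a single edge carries all the utility. These include the case where each agent is one adjacent swap away from a master list. Finally, we improve the running time under a master list to $O(|V|^k|E|)$ for fixed~$k$.
\end{abstract}

\section{Introduction}

Suppose that two groups of agents are to be paired, and that each agent ranks the acceptable members of the other group. Gale and Shapley~\cite{GS} showed that there is always a \emph{stable} matching, in which no \emph{blocking edge} joins two agents who would rather be together. Stability lets any single pair veto an outcome, which can be expensive in terms of size or utility. G\"ardenfors~\cite{Gar} replaced the veto by a vote: a matching is \emph{popular} if no alternative has more supporters than opponents.

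Schlotter and Cseh~\cite{SC} proposed a model between these two notions. Every edge has a utility, gained if the edge is used, and a cost, paid if the edge blocks. One seeks a popular matching of high utility whose blocking edges fit into a budget~$k$. For bipartite graphs they found two opposite behaviors. The problem is NP-hard with a single blocking edge, even under single-peaked and single-crossing preferences. Yet for positive costs and fixed~$k$ it is polynomial if the agents of one side all follow a common ranking, a \emph{master list}.

Many restrictions on preferences lie between these extremes. Does it help if only two rankings occur on each side? What if each agent departs from the master list only slightly? We answer such questions simultaneously for all \emph{hereditary} restrictions, that is, those preserved when agents leave the market. Throughout, graphs are bipartite, lists are strict and may be incomplete, and costs are positive integers.

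\subsection{Related work}

\head{Popular matchings with constraints and utilities.}
A largest popular matching~\cite{HK}, or a popular matching through one given edge~\cite{CK}, can be found in polynomial time. Prescribing two edges or maximizing utility is NP-hard~\cite{FKPZ}. We rely on the dual certificates of popularity introduced in~\cite{KMN}, which Kavitha~\cite{Kav16} showed to need only the values $0,\pm1$. Mixing zero and nonzero values as a source of hardness also goes back to Kavitha~\cite{Kav18}.

\head{Bounded instability.}
The closest work is~\cite{SC}. Its Theorem~3 gives the hardness result mentioned above, for maximum degree three, unit costs, $k=1$, and a single edge of nonzero utility. Its Theorem~8 gives an $O(|E|^{k+1})$ algorithm for a master list on one side, and its Theorem~9 shows W[1]-hardness in~$k$ for master lists on both sides. Schlotter~\cite{Sch} later extended tractability for fixed~$k$ to instances that acquire a master list after a bounded total number of swaps, edge deletions or vertex deletions. We borrow her preference digraph, and the idea of trying all partners for the exceptional vertices.

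\head{Structured preferences.}
Stable matchings have been studied under master lists~\cite{IMS}, and with few distinct lists or nearly equal lists~\cite{CR}. Describing a domain through forbidden subprofiles is a standard technique in social choice~\cite{BH,BCW}. We know of no earlier classification of the present problem over all hereditary domains.

\subsection{Our results and structure of the paper}

Table~\ref{tab} collects the results. Statements marked $(\star)$ are proved in Appendix~\ref{app}.

\head{Section~\ref{sec:prelim}.}
We divide hereditary domains into three types. Up to boundedly many exceptional agents, a domain of type~1 follows a master list. A domain of type~2 does not, but it follows a master list with ties of size two, which each agent breaks in its own way. All other domains have type~3.

\head{Section~\ref{sec:hard}.}
Theorem~\ref{thm:33} shows that the hardness theorem of~\cite{SC} holds, with all its other restrictions, for \emph{any} two domains of type~3. For instance, it holds if each agent follows a master list or its reverse, or if each agent makes at most one adjacent swap in a master list. With general utilities, hardness begins earlier, at types 2 and~3 (Theorem~\ref{thm:23}).

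\head{Section~\ref{sec:alg}.}
All remaining cases are polynomial for fixed~$k$ (Theorems~\ref{thm:ml}--\ref{thm:cut}). So unless $\mathrm P=\mathrm{NP}$, neither hardness theorem extends to any further pair of hereditary domains. The new tractable instances can be arbitrarily far from a master list in all three measures of~\cite{Sch}, and can have exponentially many stable matchings. Theorem~\ref{thm:ml} also lowers the running time under a master list to $O(|V|^k|E|)$. On dense graphs this reduces the exponent of $|V|$ from $2k+2$ to $k+2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and notation}

\head{Graphs and preferences.}
Let $G=(A,B;E)$ be a simple bipartite graph, with $V=A\cup B$, $n=|V|$, $m=|E|$, and maximum degree $\Delta_G$. Input graphs have no isolated vertices. We write edges as $(a,b)$ with $a\in A$. Each vertex has a strict list of its neighbors, written best first, and subgraphs inherit these lists. The \emph{lists over $A$} are those held by the vertices of~$B$, and vice versa.

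\head{Stability and popularity.}
Given a matching $M$, a vertex $v$ \emph{desires} a neighbor $w$ if $v$ is unmatched or prefers $w$ to its partner. An edge \emph{blocks} $M$ if its endpoints desire each other. The set of blocking edges is $\bp(M)$, and $M$ is \emph{stable} if this set is empty. Vertices compare matchings by their partners, with being unmatched worst. The matching $M$ is \emph{popular} if, for every matching $M'$, at least as many vertices prefer $M$ to $M'$ as prefer $M'$ to~$M$.

\head{Structured preferences.}
A \emph{profile} consists of finitely many voters, each with a linear order of the same finite set of alternatives. A \emph{(hereditary) domain} is a class of profiles closed under renaming and under deleting voters or alternatives. For domains $\cA$ and $\cB$, an \emph{$(\cA,\cB)$-instance} is one in which the lists over $A$ extend to a profile in~$\cA$, and the lists over $B$ extend to a profile in~$\cB$. This is a promise: the extensions are not part of the input.

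A family of lists is \emph{$h$-tiered} if the alternatives can be partitioned into a sequence of \emph{tiers} of size at most~$h$, such that every list puts earlier tiers before later ones. Thus being 1-tiered means admitting a master list. A domain is \emph{almost $h$-tiered} if, for some constant~$d$, each of its profiles becomes $h$-tiered after deleting at most $d$ voters and alternatives in total. A domain has
\begin{itemize}
\item \emph{type 1} if it is almost 1-tiered,
\item \emph{type 2} if it is almost 2-tiered but not almost 1-tiered, and
\item \emph{type 3} otherwise.
\end{itemize}

\subsection{Problem definitions and initial results}

We study the following two problems from~\cite{SC}. Utilities and costs extend additively to edge sets.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textsc{Max-Utility Popular Matching with Instability Costs} (\MU)\\
Input: $G$ with its lists, utilities $\omega:E\to\mathbb Z_{\ge0}$, costs $c:E\to\mathbb Z_{\ge1}$, and $t,k\in\mathbb Z_{\ge0}$.\\
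Question: Does some popular matching $M$ satisfy $\omega(M)\ge t$ and $c(\bp(M))\le k$?}}

\medskip
\fbox{\parbox{0.92\textwidth}{
\textsc{Popularity with Fixed Instability} (\FI)\\
Input: $G$ with its lists, and a set $S\subseteq E$.\\
Question: Does some popular matching $M$ satisfy $\bp(M)=S$?}}
\end{center}

A \emph{single-edge utility} takes value 1 on one edge and 0 elsewhere.

Our first tool restates the certificates of~\cite{KMN,Kav16}. A \emph{leveling} of a matching $M$ is a map $\ell:V\to\{-1,0,1\}$ such that
\begin{description}
\item[(L1)] partners have equal levels, and unmatched vertices have level $0$;
\item[(L2)] $\ell(a)\ge\ell(b)$ for each edge $(a,b)$ on which at least one endpoint desires the other;
\item[(L3)] $\ell(a)=1$ and $\ell(b)=-1$ for each $(a,b)\in\bp(M)$.
\end{description}

\begin{lemma}[$\star$]\label{lem:level}
A matching is popular if and only if it has a leveling.
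\end{lemma}

Types can be read off from small subprofiles. A \emph{2-obstruction} consists of voters $P,Q$ and alternatives $x,y$, where $P$ prefers $x$ to $y$ and $Q$ prefers $y$ to~$x$. A \emph{3-obstruction} has in addition an alternative $z$ that $P$ ranks between $x$ and~$y$. Obstructions are \emph{disjoint} if they share neither voters nor alternatives.

\begin{lemma}[$\star$]\label{lem:obs}
For $h\in\{2,3\}$, a domain has type at least $h$ if and only if it contains profiles with arbitrarily many pairwise disjoint $h$-obstructions.
\end{lemma}

A \emph{top edge} is one whose endpoints rank each other first. The following is immediate.

\begin{observation}\label{obs:top}
A top edge $(a,b)$ blocks every matching that omits it. The stable matchings of $G$ are exactly those of $G-\{a,b\}$ extended by $(a,b)$.
\end{observation}

\section{Hardness results}\label{sec:hard}

\begin{theorem}\label{thm:33}
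Let $\cA$ and $\cB$ be domains of type 3. Then \MU{} is NP-hard on $(\cA,\cB)$-instances, even if
\begin{itemize}
\item $\Delta_G=3$, $c\equiv1$, $k=1$, and
\item either \emph{(a)} $\omega$ is a single-edge utility and $t=1$, or \emph{(b)} $\omega\equiv1$ and $t=|M_s|+1$ for a stable matching~$M_s$.
\end{itemize}
\FI{} is NP-hard on $(\cA,\cB)$-instances, even if $\Delta_G=3$ and $|S|=1$.
\end{theorem}

\begin{corollary}\label{cor}
The hardness statements of Theorem~\ref{thm:33} hold under either of the following restrictions, imposed on both sides, where $L$ is one linear order of the side being ranked:
\begin{enumerate}
\item every list is a sublist of $L$ or of its reverse;
\item every list is a sublist of an order obtained from $L$ by at most one adjacent swap.
\end{enumerate}
\end{corollary}

\begin{proof}
Both restrictions come from hereditary domains. Cut a long order $L$ into consecutive triples and give each triple two voters of its own. In the first case, let them use $L$ and its reverse. In the second, let one swap the first two members of the triple, and the other the last two. Each triple yields a 3-obstruction, so both domains have type~3 by Lemma~\ref{lem:obs}. \qed
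\end{proof}

Preferences of the first kind are single-peaked and single-crossing, so Corollary~\ref{cor} contains \cite[Theorem~3]{SC}. General utilities allow us to weaken the assumption on one side.

\begin{theorem}\label{thm:23}
Let one of $\cA,\cB$ have type 3, and the other type at least 2. Then \MU{} is NP-hard on $(\cA,\cB)$-instances, even if
\begin{itemize}
\item $\Delta_G=3$, $c\equiv1$, $k=1$, and
\item one edge has utility at most $n$, and all other edges have utility $0$ or $1$.
\end{itemize}
\end{theorem}

Our reductions do not depend on the domains. They use lists of a form that fits into every domain of the required type. For $h\in\{2,3\}$, call a family of lists \emph{$h$-simple} if the alternatives can be partitioned into a linearly ordered \emph{core} and \emph{blocks} of size~$h$, with the following properties.
\begin{itemize}
\item Each block has two voters of its own. The first lists exactly the block, as $x,y$ if $h=2$ and as $x,z,y$ if $h=3$. The second has the list $w,y,x$ for some $w$ in the core.
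\item Every other voter lists core elements in the core order, followed by at most one alternative outside the core.
\end{itemize}

\begin{lemma}[$\star$]\label{lem:embed}
For $h\in\{2,3\}$, every $h$-simple family extends to a profile in every domain of type at least~$h$.
\end{lemma}

Both reductions pass through a three-valued constraint problem. A \emph{system} has a set of variables, three of which are distinguished and named $p_{-1},p_0,p_1$. A \emph{valuation} is a map $\lambda$ from the variables to $\{-1,0,1\}$ with $\lambda(p_i)=i$. There are three kinds of constraints.
\begin{itemize}
\item An \emph{arc} $(p,q)$, where $p\ne q$, requires $\lambda(p)\ge\lambda(q)$.
\item A \emph{switch} $(p,r,q)$ requires $\lambda(p)\ge\lambda(r)$ or $\lambda(r)\ge\lambda(q)$. It excludes only the triple of values $(-1,0,1)$.
\item A \emph{soft arc} $(r,q)$ requires nothing, but it is \emph{respected} if $\lambda(r)\ge\lambda(q)$.
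\end{itemize}

\head{Construction.}
Given a system with $\gamma$ constraints, put $K=4\gamma+2$. For each variable $p$ create a cycle with edges $(a_{p,i},b_{p,i})$ and $(a_{p,i},b_{p,i+1})$, for $i\in\mathbb Z_{4K}$. The edges $(a_{p,i},b_{p,i})$ are called \emph{links}. Whenever we attach an edge to ``$a(p)$'' or ``$b(p)$'', we take a previously unused link of $p$ with index divisible by four, and use its endpoint in $A$ or $B$, respectively.

For each arc $(p,q)$, add an edge $(a(p),b(q))$. Next add vertices $u,u_-,u_0\in A$ and $v,v_+,v_0\in B$, with edges and preferences given by the lists
\[
\begin{array}{l@{\qquad\qquad}l}
u:\ v,\ v_+ & v:\ u,\ u_-\\
u_-:\ b(p_{-1}),\ v & v_+:\ a(p_1),\ u\\
u_0:\ b(p_0) & v_0:\ a(p_0).
\end{array}
\]
Put $e^\star=(u,v)$ and $f^\star=(u,v_+)$. For each switch $(p,r,q)$, add a \emph{gadget} on new vertices $x,y,z,g\in A$ and $x',y',z',g'\in B$, with the lists
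\[
\begin{array}{l@{\qquad\qquad}l}
x:\ b(r),\ y',\ x' & x':\ x,\ z,\ y\\
y:\ x',\ z',\ y' & y':\ a(r),\ y,\ x\\
z:\ g',\ x' & z':\ g,\ y\\
g:\ b(q),\ z' & g':\ a(p),\ z.
\end{array}
\]
For each soft arc $(r,q)$, add the same gadget without $z$ and~$g'$. In either gadget, $x,x',y,y'$ span a 4-cycle. Its two perfect matchings are the \emph{$A$-state} $\{(x,y'),(y,x')\}$ and the \emph{$B$-state} $\{(x,x'),(y,y')\}$. Forcing $e^\star$ to block through $f^\star$, and encoding choices by 4-cycles, are ideas from~\cite{SC}.

Order the links of all variables so that those of odd index come first. The core of $A$ consists of the link vertices in this order, then the vertices~$g$, then $u,u_-,u_0$. The core of $B$ consists of the link vertices in the same order, then the vertices~$g'$, then $v,v_+,v_0$. Each link vertex lists its core neighbors in the core order, followed by its non-core neighbor if it has one.

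This defines a graph $G$ with $\Delta_G=3$, in polynomial time. The lists over $B$ are 3-simple: the blocks are the sets $\{x',z',y'\}$, with first voter $y$ and second voter~$x$. The lists over $A$ are 3-simple if there are no soft arcs, and 2-simple if there are no switches: the blocks are the sets $\{x,z,y\}$ or $\{x,y\}$, with first voter $x'$ and second voter~$y'$.

\head{Correctness.}
Call a matching \emph{standard} if it consists of all links, the edges $f^\star$ and $(u_-,v)$, all edges $(g,z')$ and $(z,g')$, and one state of each gadget.

\begin{lemma}\label{lem:standard}
A matching $M$ is standard if and only if $\bp(M)=\{e^\star\}$. Standard matchings have size $|M_s|+1$, where $M_s$ is any stable matching of~$G$. If $|\bp(M)|\le1$, and either $f^\star\in M$ or $|M|>|M_s|$, then $M$ is standard.
\end{lemma}

\begin{proof}
We apply Observation~\ref{obs:top} repeatedly, in $G$ or in $G-e^\star$. Each link is a top edge once the vertices of all earlier links are removed. After the links, the edges $(g,z')$ and $(z,g')$ are top edges. There remain the isolated vertices $u_0,v_0$, the vertices $u_-,v,u,v_+$, and disjoint 4-cycles, whose stable matchings are their two states. Hence the stable matchings of $G-e^\star$ are the standard matchings. Those of $G$ arise from them by replacing $f^\star$ and $(u_-,v)$ with~$e^\star$. As $e^\star$ is a top edge, the first two statements follow.

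For the last statement, it suffices to show $e^\star\notin M$. This is clear if $f^\star\in M$. Suppose that $|M|>|M_s|$ and $e^\star\in M$. Then $M\triangle M_s$ contains an $M_s$-augmenting path starting at $u_-$ or~$u_0$. The path avoids~$v$, so its second vertex is some $b_{p,i}$ with $4\mid i$, and its third is $a_{p,i}$. This vertex and those of links $i+1,i+2,i+3$ have degree two, so the path traverses these three links. Links $i+1$ and $i+3$ have odd index and are therefore top edges of~$G$. Both are missing from $M$, contradicting $|\bp(M)|\le1$. \qed
\end{proof}

\begin{lemma}\label{lem:encode}
A standard matching is popular if and only if some valuation $\lambda$ satisfies all arcs, and moreover
\begin{itemize}
\item $\lambda(p)\ge\lambda(r)$ for every switch $(p,r,q)$ in the $A$-state, and
\item $\lambda(r)\ge\lambda(q)$ for every switch $(p,r,q)$ or soft arc $(r,q)$ in the $B$-state.
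\end{itemize}
\end{lemma}

\begin{proof}
We list the non-matching edges other than $e^\star$, and determine when (L2) applies to them.
\begin{itemize}
\item On an edge between two links, the endpoint in the later link desires the other.
\item On an edge between a link vertex and a non-link vertex, the latter desires the former, which is its first choice.
\item On both non-matching edges of a gadget's 4-cycle, one endpoint desires the other.
\item The vertex $z'$ never desires $y$, and $y$ desires $z'$ exactly in the $B$-state.
\item The vertex $z$ never desires $x'$, and $x'$ desires $z$ exactly in the $A$-state.
\end{itemize}
Let $\ell$ be a leveling. Going around the cycle of a variable~$p$, conditions (L1) and (L2) show that $\ell$ is constant on it. Call this constant $\lambda(p)$. Then $\lambda$ satisfies all arcs. It is a valuation, because (L3) for $e^\star$ and (L1) give
\[
\lambda(p_1)\ge\ell(v_+)=1,\qquad -1=\ell(u_-)\ge\lambda(p_{-1}),\qquad 0=\ell(u_0)\ge\lambda(p_0)\ge\ell(v_0)=0.
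\]
Likewise $\ell$ is constant on the 4-cycle of a gadget, and the edges $(x,b(r))$ and $(a(r),y')$ force this constant to be $\lambda(r)$. The remaining conditions on the gadget are
\begin{align*}
\ell(z')=\ell(g)&\ge\lambda(q), & &\text{and in the $B$-state also }\lambda(r)\ge\ell(z'),\\
\ell(z)=\ell(g')&\le\lambda(p), & &\text{and in the $A$-state also }\ell(z)\ge\lambda(r).
\end{align*}
The second line is absent for soft arcs. The inequalities of the lemma follow.

Conversely, given $\lambda$ as in the lemma, assign the levels forced above, and put $\ell(g)=\ell(z')=\lambda(q)$ and $\ell(z)=\ell(g')=\lambda(p)$. All listed conditions hold, so this is a leveling. Lemma~\ref{lem:level} completes the proof. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:33}.}
We reduce from 3-SAT with three literals per clause. We read $1$ as true and $-1$ as false, so $p_1$ and $p_{-1}$ serve as constants. First replace each clause whose literals all have the same sign, using a new variable $\eta$ each time:
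\begin{align*}
\xi_1\vee\xi_2\vee\xi_3 &\quad\text{by}\quad (\xi_1\vee\xi_2\vee\neg\eta)\wedge(\eta\vee\xi_3\vee\neg p_1),\\
\neg\xi_1\vee\neg\xi_2\vee\neg\xi_3 &\quad\text{by}\quad (\eta\vee\neg\xi_1\vee\neg\xi_2)\wedge(p_{-1}\vee\neg\eta\vee\neg\xi_3).
\end{align*}
This preserves satisfiability. For each Boolean variable $\xi$, add the switch $(p_{-1},\xi,p_1)$, which says $\lambda(\xi)\ne0$. For each clause, add a new variable $r$ and the following constraints.
\begin{itemize}
\item For $p\vee s\vee\neg q$, add the arc $(r,p_0)$ and the switches $(s,p_0,r)$ and $(p,r,q)$. If $s$ is true, then $\lambda(r)=1$ satisfies all three. If $s$ is false, the first two hold exactly when $\lambda(r)=0$, and the third then says $p\vee\neg q$.
\item For $p\vee\neg s\vee\neg q$, add the arc $(p_0,r)$ and the switches $(r,p_0,s)$ and $(p,r,q)$. If $s$ is false, then $\lambda(r)=-1$ satisfies all three. If $s$ is true, the first two hold exactly when $\lambda(r)=0$, and the third again says $p\vee\neg q$.
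\end{itemize}
Thus the formula is satisfiable if and only if the system is. By Lemma~\ref{lem:encode}, this happens if and only if $G$ has a popular standard matching. By Lemma~\ref{lem:standard}, these matchings are precisely the solutions of variant~(a) with $\omega(f^\star)=1$, of variant~(b), and of \FI{} with $S=\{e^\star\}$. The lists over both sides are 3-simple, so we have an $(\cA,\cB)$-instance by Lemma~\ref{lem:embed}. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:23}.}
By symmetry, let $\cB$ have type~3. We reduce from \textsc{3-Terminal Cut}, which is NP-hard~\cite{DJPSY}: given a graph $H$, three terminals and an integer $\kappa\le|E(H)|$, can $V(H)$ be split into three classes, one containing each terminal, with at most $\kappa$ edges between different classes?

Take $V(H)$ as the set of variables, with the terminals as $p_{-1},p_0,p_1$. For each edge $\{r,q\}$, add the soft arcs $(r,q)$ and $(q,r)$. (This is the usual passage to a directed cut problem with ordered terminals; see~\cite{EJTT}.) Valuations correspond to partitions, and a partition with $j$ crossing edges respects exactly $2|E(H)|-j$ soft arcs.

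In $G$, give utility 1 to the edge $(y,y')$ of each gadget, utility $2|E(H)|+1$ to $f^\star$, and utility 0 to all other edges. Put $t=\omega(f^\star)+2|E(H)|-\kappa$, $c\equiv1$ and $k=1$. A matching of utility at least $t$ contains $f^\star$, so every solution is standard by Lemma~\ref{lem:standard}. A standard matching reaches $t$ exactly if at least $2|E(H)|-\kappa$ gadgets are in the $B$-state. By Lemma~\ref{lem:encode}, a popular such matching exists exactly if some valuation respects that many soft arcs. The lists over $A$ are 2-simple and those over $B$ are 3-simple, so Lemma~\ref{lem:embed} applies. \qed

\section{Algorithms for tiered preferences}\label{sec:alg}

Say that the lists over $A$ are \emph{$(h,d)$-tiered} if they are $h$-tiered in $G-D$ for some $D\subseteq V$ with $|D|\le d$. If $\cA$ has type at most $h\le2$, then every $(\cA,\cB)$-instance has this property, with $d$ depending only on~$\cA$. We treat $d$ as a constant.

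A suitable $D$ can be found in $O(n^dm)$ time by trying all sets. To test one, form the digraph on $A\setminus D$ with an arc from each list entry in $G-D$ to the next entry of that list, as in~\cite{Sch}. The lists are $h$-tiered exactly if all strong components have size at most~$h$. Indeed, a directed cycle must stay within one tier, and conversely the components in topological order can serve as tiers.

\begin{theorem}\label{thm:ml}
If the lists over one side are $(1,d)$-tiered, then \MU{} can be solved in time $O\bigl(n^d\binom{\nu+k}{k}m\bigr)$, where $\nu=\min(|A|,|B|)$. In particular, with a master list on one side and fixed~$k$, the time is $O(n^km)$.
\end{theorem}

\begin{proof}
Let the side be $A$, and assume $k\le m$. As costs are positive, a solution $M$ has at most $k$ blocking edges. Try each of the at most $n^d$ possibilities for the set $M_D$ of its edges meeting~$D$. Then $M'=M\setminus M_D$ is a matching of $H=G-(D\cup V(M_D))$ with at most $k$ blocking edges in~$H$.

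Order the edges $(a,b)$ of $H$ by the position of $a$ in the master list, and for equal $a$ by the list of~$a$. Every vertex then meets its edges in decreasing order of preference. Call an edge \emph{open} if it shares no endpoint with an earlier edge of~$M'$. All edges of $M'$ are open, and every other open edge blocks~$M'$.

Going through the open edges in order, write 1 for an edge of $M'$ and 0 otherwise. The resulting word has at most $\nu$ ones and at most $k$ zeros. Pad it at the end to exactly $\nu$ ones and $k$ zeros. One scan of the edges recovers $M'$ from the padded word, since whether an edge is open depends only on earlier decisions.

It therefore suffices to decode all $\binom{\nu+k}{k}$ words, stopping a scan if its word runs out. For each resulting matching of $G$, we check utility, cost and popularity in $O(m)$ time~\cite{HK}. \qed
\end{proof}

With tiers of size two, exponentially many matchings can share the same blocking edges, so enumeration no longer works. Nevertheless, the following holds.

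\begin{theorem}\label{thm:horn}
If the lists over one side are $(2,d)$-tiered, then \FI{} is solvable in polynomial time. Under the same assumption, \MU{} with a single-edge utility or with $\omega\equiv1$ is solvable in time $m^k$ times a polynomial in the input size.
\end{theorem}

\begin{theorem}\label{thm:cut}
If the lists over both sides are $(2,d)$-tiered, then \MU{} with arbitrary utilities is solvable in time $m^k$ times a polynomial in the input size.
\end{theorem}

Both proofs rest on one idea. Once the blocking edges and the partners of $D$ are fixed, only the states of some 4-cycles remain to be chosen. Another vertex can notice such a state only if it is ranked between the two possible partners of a cycle vertex. Tiers of size two leave no room for this, except at vertices of~$D$.

\begin{lemma}\label{lem:cube}
Let $H$ be a bipartite graph whose lists over $A$ are 2-tiered. In polynomial time one can find a matching $M_0$ and 4-cycles $C_1,\dots,C_s$, all mutually vertex-disjoint, such that
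\begin{enumerate}
\item every stable matching of $H$ consists of $M_0$ and a perfect matching of each $C_i$;
\item both $A$-vertices of $C_i$ prefer one of its perfect matchings, the $A$-state, and both $B$-vertices prefer the other, the $B$-state.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard isolated vertices. If there is a top edge, put it into $M_0$, remove its endpoints, and repeat.

Otherwise, let $T$ be the first nonempty tier, let $a\in T$, and let $b$ be the first choice of~$a$. The first choice $a'$ of $b$ differs from $a$, so $T=\{a,a'\}$. Let $b'$ be the first choice of~$a'$. As there is no top edge, $b'\ne b$, and the first choice of $b'$ is~$a$. These four vertices form a cycle satisfying~2. Both $b$ and $b'$ rank $T$ above all other vertices. A stable matching must match $b$ into~$T$, since otherwise $(a,b)$ blocks. For the same reason it matches $b'$ into~$T$. So it contains a perfect matching of the cycle, and its other edges form a stable matching of the remaining graph. Record the cycle, remove its vertices, and repeat. \qed
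\end{proof}

Now suppose that the lists over $A$ are 2-tiered in $G-D$. A \emph{guess} consists of a matching $M_D$ whose edges all meet~$D$, and a level in $\{-1,0,1\}$ for each vertex of~$D$. There are at most $(3n)^{|D|}$ guesses. A pair $(M,\ell)$ \emph{agrees} with the guess if the edges of $M$ meeting $D$ form $M_D$, and $\ell$ takes the guessed values on~$D$.

\begin{lemma}\label{lem:formula}
Given $S\subseteq E$ and a guess, one can build in polynomial time a Horn formula whose satisfying assignments correspond to the agreeing pairs $(M,\ell)$ in which $\bp(M)=S$ and $\ell$ is a leveling of~$M$. All these matchings have the same size, and membership of any edge in $M$ is expressed by a constant or a literal.

If the lists over $B$ are also 2-tiered in $G-D$, then each clause is a constant, a literal, or an implication between two variables.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cube} to $H=G-S-(D\cup V(M_D))$. For every sought matching $M$, the matching $M\setminus M_D$ is stable in~$H$. So $M$ consists of $M_D\cup M_0$ and one state of each~$C_i$. Call all matchings of this form \emph{candidates}. They cover the same vertices.

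We use a variable $\sigma_i$, true when $C_i$ is in its $B$-state. For $w\in V$ and $\theta\in\{0,1\}$ we use a variable $\tau_{w,\theta}$, meaning $\ell(w)\ge\theta$, and we add the clause $\tau_{w,1}\to\tau_{w,0}$. For $w\in D$ we substitute the guessed constants.

Require level 0 at uncovered vertices, equal levels along the edges of $M_D\cup M_0$, and equal levels within each~$C_i$. These requirements are literals and implications. The edges of $C_i$ lie outside $S$ and block no candidate. In either state, (L1) and (L2) on $C_i$ say exactly that its four levels are equal. So we have expressed (L1) and all conditions on cycle edges.

Consider any other edge $(a,b)$ of~$G$. Let $\delta_a$ be the statement that $a$ desires $b$, and $\delta_b$ the statement that $b$ desires~$a$. Then $\delta_a$ is constant over all candidates, unless $a$ lies on some $C_i$ and ranks $b$ between its two neighbors on~$C_i$. In that case $\delta_a=\sigma_i$. Likewise $\delta_b$ is constant, unless $b$ lies on some $C_j$ and ranks $a$ between its two neighbors on~$C_j$. In that case $\delta_b=\neg\sigma_j$.

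The two $A$-vertices of $C_j$ are ranked oppositely by its $B$-vertices, so they form a tier in $G-D$. Hence $b$ ranks no vertex of $A\setminus D$ between them. This proves:
\begin{equation}\label{eq:key}
\text{if $\delta_b$ is not constant, then $a\in D$.}
\end{equation}
Vertices of $D$ lie on no $C_i$, so at most one of $\delta_a,\delta_b$ is non-constant.

If $(a,b)\in S$, require $\delta_a$, $\delta_b$, $\tau_{a,1}$ and $\neg\tau_{b,0}$. If $(a,b)\notin S$, require $\neg\delta_a\vee\neg\delta_b$, which is a constant or a literal, and also
\begin{equation}\label{eq:clause}
(\delta\wedge\tau_{b,\theta})\to\tau_{a,\theta}\qquad\text{for }\delta\in\{\delta_a,\delta_b\}\text{ and }\theta\in\{0,1\}.
\end{equation}
Together, the clauses express exactly $\bp(M)=S$ and (L1)--(L3).

It remains to inspect~\eqref{eq:clause}. If $\delta$ is constant, the clause is a constant, a literal or an implication. If $\delta=\neg\sigma_j$, then $\tau_{a,\theta}$ is constant by~\eqref{eq:key}, so the clause is either true or equivalent to $\tau_{b,\theta}\to\sigma_j$. If $\delta=\sigma_i$, the clause is Horn as it stands. When the lists over $B$ are also 2-tiered, the symmetric version of~\eqref{eq:key} gives $b\in D$ in this last case. The clause is then either true or equivalent to $\sigma_i\to\tau_{a,\theta}$. \qed
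\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:horn}.}
By symmetry, let the side be~$A$. For \FI{}, test the formula of each guess for satisfiability, which takes linear time for Horn formulas~\cite{DG}. This is correct by Lemmas~\ref{lem:level} and~\ref{lem:formula}.

For \MU{}, do the same for each of the $O(m^k)$ sets $S$ with $c(S)\le k$. For a single-edge utility only $t=1$ is nontrivial, and we add the constant or literal stating that the edge belongs to~$M$. For $\omega\equiv1$, we compare $t$ with the common size of the matchings described by the formula. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:cut}.}
Let $D$ be the union of the deletion sets for the two sides. For each $S$ with $c(S)\le k$ and each guess, build the formula of Lemma~\ref{lem:formula}. Unit propagation either finds a contradiction or leaves only implications between unassigned variables. Since edge membership is a constant or a literal, $\omega(M)$ is an affine function of the variables. Maximizing such a function subject to implications is the maximum-weight closure problem, which reduces to one minimum cut computation~\cite{Pic}. We accept if some optimum is at least~$t$. \qed

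\section{Conclusion}

We have classified \MU{} with a fixed budget, and \FI{}, for all pairs of hereditary domains. Table~\ref{tab} shows that there are two boundaries, which differ only for types $(2,3)$. If both domains contain all unanimous profiles, the algorithms for \MU{} cannot be made fixed-parameter tractable in~$k$ unless $\mathrm{FPT}=\mathrm W[1]$, by \cite[Theorem~9]{SC}.

Our reductions use incomplete lists and leave two vertices unmatched. In particular, variant~(b) of Theorem~\ref{thm:33} does not ask for a perfect matching, as \cite[Theorem~5]{SC} does. Where does the boundary lie when the matching must be perfect, or when all lists are complete?

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
types & \FI & single-edge or unit utilities & arbitrary utilities\\
\midrule
$(1,\text{any})$ & P & $O(n^{k+d}m)$ & $O(n^{k+d}m)$\\
$(2,2)$ & P & $m^k\cdot\mathrm{poly}$ & $m^k\cdot\mathrm{poly}$\\
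$(2,3)$ & P & $m^k\cdot\mathrm{poly}$ & NP-hard for $k=1$\\
$(3,3)$ & NP-hard for $|S|=1$ & NP-hard for $k=1$ & NP-hard for $k=1$\\
\bottomrule
\end{tabular}
\medskip
\caption{The classification for bipartite graphs with strict, possibly incomplete lists and positive integer costs. The order of the two types is irrelevant. The constant $d$ and the degrees of the polynomials depend only on the domains. All hardness results hold for $\Delta_G=3$.}
\label{tab}
\end{table}

\appendix
\section{Appendix: Missing proofs}\label{app}

\subsection{Missing proofs from Section~\ref{sec:prelim}}

\noindent\emph{Proof of Lemma~\ref{lem:level}.}
We repeat the duality argument of~\cite{KMN,Kav16}. Put $w(e)=0$ for $e\in M$. For $e\notin M$, put $w(e)=2j-2$, where $j$ endpoints of $e$ desire the other endpoint. Put $w(v)=-1$ for matched vertices and $w(v)=0$ for unmatched ones. The margin by which a matching $M'$ beats $M$ is
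\[
\sum_{e\in M'}w(e)+\sum_{v\notin V(M')}w(v).
\]
Maximize this expression over nonnegative variables $x_e,x_v$, subject to $x_v+\sum_{e\ni v}x_e=1$ for all~$v$. The constraint matrix is totally unimodular, and $M$ itself has value~0. By duality, $M$ is popular exactly if some $\alpha\in\mathbb Z^V$ satisfies
\[
\sum_v\alpha_v=0,\qquad \alpha_a+\alpha_b\ge w(a,b)\ \text{ for }(a,b)\in E,\qquad \alpha_v\ge w(v)\ \text{ for }v\in V.
\]
Each edge of $M$ and each unmatched vertex contributes a nonnegative amount to the sum. So the sum vanishes exactly if $\alpha_a=-\alpha_b$ on $M$ and $\alpha_v=0$ at unmatched vertices. Given this, the vertex constraints say that $\alpha\in\{-1,0,1\}^V$. With $\ell=\alpha$ on $A$ and $\ell=-\alpha$ on $B$, the equalities become (L1), and the edge constraints become (L2) and~(L3). \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:obs}.}
The $h$ alternatives of an $h$-obstruction must share a tier. So a deletion set that makes a profile $(h-1)$-tiered meets every $h$-obstruction. This proves the ``if'' direction.

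Conversely, suppose that the number of disjoint $h$-obstructions is bounded. Deleting the voters and alternatives of a maximal disjoint family leaves a profile without $h$-obstructions. It suffices to show that such a profile is $(h-1)$-tiered. This is clear if $h=2$, or if there are no voters.

Let $h=3$, and call a pair of alternatives \emph{disputed} if two voters order it differently. A disputed pair is consecutive in every order, as otherwise we obtain a 3-obstruction. Suppose that two distinct pairs $\{x,y\}$ and $\{y,z\}$ are disputed. Then every voter puts $y$ between $x$ and $z$, so two voters who disagree on $\{x,y\}$ also disagree on $\{x,z\}$. But this pair is not consecutive, a contradiction. Hence the disputed pairs are disjoint. Cutting any voter's order into disputed pairs and singletons gives the required tiers. \qed

\subsection{Missing proof from Section~\ref{sec:hard}}

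\noindent\emph{Proof of Lemma~\ref{lem:embed}.}
Let the given family have at most $N$ voters and at most $N$ alternatives. By Lemma~\ref{lem:obs}, the domain contains a profile with $10N+2N\cdot(30N)!$ disjoint $h$-obstructions. Its size is immaterial, since our reductions never construct it. Select $10N$ of these obstructions and delete all alternatives outside them. At most $30N$ alternatives remain. So among the voters of the unselected obstructions, some $2N$ have the same order~$L$. Call them \emph{$L$-voters}.

We will find a set $W$ of $N$ alternatives, and $N$ disjoint $h$-obstructions that avoid $W$ and use at most $N$ of the $L$-voters, such that
\begin{enumerate}
\item[(i)] $L$ ranks all of $W$ above all alternatives of these obstructions, and
\item[(ii)] in each of these obstructions, the voter $Q$ ranks all of $W$ above~$y$.
\end{enumerate}
This suffices. Map the core into $W$ so that the core order agrees with~$L$. Map each block to an obstruction of its own, with its first voter going to $P$ and its second to~$Q$. Map all other voters to distinct unused $L$-voters. By (i) and (ii), each list is a sublist of the order of its image. Deleting the unused voters and alternatives gives the required profile.

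A \emph{reversal} consists of a voter $P$ of a selected obstruction and any $h$ alternatives that $P$ ranks in the order $x,y$ (for $h=2$) or $x,z,y$ (for $h=3$), where $L$ ranks $y$ above~$x$.

\head{Case A: there are $2N$ pairwise disjoint reversals.}
Let $W$ consist of the first $N$ alternatives of~$L$. At least $N$ of the reversals avoid~$W$. Complete $N$ of them to obstructions, each with an $L$-voter of its own as~$Q$. Then (i) and (ii) hold.

\head{Case B: there are no $2N$ pairwise disjoint reversals.}
Every selected 2-obstruction would contain a reversal, so $h=3$. A maximal disjoint family of reversals has fewer than $8N$ voters and alternatives in total. Hence we can choose $2N$ selected obstructions that avoid it. By maximality, no reversal can be formed from their voters and alternatives. Let $W$ consist of the $N$ alternatives of these obstructions that $L$ ranks highest. At least $N$ of the obstructions avoid $W$, and they satisfy~(i).

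To check (ii), take one of them, with voters $P,Q$ and alternatives $x,z,y$, and let $w\in W$. Since $P$ forms no reversal with $x,z,y$, the order $L$ ranks $x$ above~$y$. So $y$ is last in $L$ among $w,x,y$. If $Q$ ranked $y$ above $w$, then $y$ would be first for $Q$ among these three, and $Q$ would form a reversal with them. This is impossible, so (ii) holds. \qed

\end{document}
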